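# Excluded Messages and the Exact Complexity of Minimax Decisions with Incomplete Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under logarithmic loss, minimax decisions from coarse data are described by RCAR strategies. These strategies may have to leave some of the possible observations unused. Among families of observations with a homogeneous induced colouring, the partition matroids are known to be the only ones where this never happens. We remove the colouring assumption and show that the answer in general is given by the 0/1 slack matrices of polytopes. For rational marginals, we find the unused observations of any game with polynomially many arithmetic operations. We also prove that this task is polynomial-time Turing equivalent to PosSLP, the problem of deciding the sign of an arithmetic circuit. Hardness holds already for uniform marginals and observations of size three.

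**Keywords:** coarse data; minimax decision making; slack matrices; PosSLP.

## 1. Introduction

An outcome $x$ is drawn from a known distribution, and a decision maker is told only a set $y$ that contains it. This set is called a *message*. If she does not know how messages are chosen, she may prepare for the least favourable choice. The least favourable mechanism need not use every message it is allowed to send.

**Example 1** *A prize lies behind one of five doors, each equally likely. The quizmaster truthfully announces one of the sets $\{1,2\}$, $\{2,3\}$ and $\{3,4,5\}$, and the contestant's prediction is scored by logarithmic loss. A quizmaster who wants to maximize the loss never announces $\{2,3\}$. In the Monty Hall puzzle, whose messages are $\{1,2\}$ and $\{2,3\}$, he uses both messages for every positive distribution of the prize.*

Ordinary conditioning on $y$ is justified under coarsening at random, or CAR (Heitjan and Rubin, 1991), an assumption that many families of messages cannot satisfy (Grünwald and Halpern, 2003). Van Ommen et al. (2016) analysed the worst case instead, and showed that for logarithmic loss it is described by a reversed condition, RCAR. Efficient algorithms for RCAR strategies are known when the messages form a graph or a matroid (Van Ommen, 2015, Chapter 8).

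The closest earlier work is Van Ommen (2017). It solves partition matroid games in closed form, using every message. Its Theorem 2 gives a partial converse: any other structure *with a homogeneous induced colouring* loses a message for some marginal. The colouring assumption is restrictive; for instance, it forces all messages to have the same size. That paper also identifies two obstacles to exact computation: the search for the messages in use, and the appearance of polynomial equations. It leaves open how serious they are.

We prove the converse for all message structures, and determine the complexity of both obstacles. The search can always be done by deleting one message at a time, without backtracking, in polynomially many arithmetic operations. In terms of bit operations, each obstacle is equivalent to PosSLP (Allender et al., 2009), a problem not known to lie in NP.

Section 2 restates the RCAR condition geometrically. Section 3 classifies the structures that never lose a message. Section 4 gives the algorithm, Section 5 the matching hardness results, and Section 6 some closing remarks. All proofs are in Appendix A.

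## 2. RCAR Strategies and the Message Polytope

A *message structure* $\mathcal Y$ is a family of nonempty sets covering a finite set $\mathcal X$ of $n$ outcomes. A *game* adds a strictly positive marginal distribution $p$ on $\mathcal X$. We identify each message with its 0/1 incidence vector, and write $q(y)=\sum_{x\in y}q_x$.

An *RCAR strategy* is a joint distribution given by $P(x,y)=q_xr_y$ for $x\in y$, and zero elsewhere, such that for all $x$ and $y$,

$$r_y\ge0,\qquad q_x\sum_{y'\ni x}r_{y'}=p_x,\qquad q(y)\le1,\qquad r_y\,(1-q(y))=0. \tag{1}$$

Here $r_y=P(y)$, and $q$ is the *RCAR vector*. Such strategies are worst-case optimal for logarithmic loss on every structure, and for a wide class of symmetric losses on graphs and matroids (Van Ommen et al., 2016). Our results concern (1), which does not involve the loss.

The *slack* of $y$ is $1-q(y)$. We call $y$ *excluded* if $P(y)=0$ for all RCAR strategies. Define

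$$M=\operatorname{conv}\mathcal Y,\qquad \varphi(a)=\sum_xp_x\log a_x,\qquad g(a)=\nabla\varphi(a)=(p_x/a_x)_x .$$

The next lemma is a form of a familiar duality for mixture likelihoods (Lindsay, 1983) and entropy splitting (Csiszár et al., 1990). Existence and uniqueness of the RCAR vector are due to Van Ommen et al. (2016).

**Lemma 1** *The function $\varphi$ has a unique maximizer $a^*$ on $M$, and $p_x\le a^*_x\le1$ for all $x$. The RCAR vector is $q^*=g(a^*)$. The vectors $r$ of RCAR strategies are exactly the coefficient vectors that express $a^*$ as a convex combination of messages. Hence a message is excluded if and only if it lies outside the smallest face of $M$ containing $a^*$.*

## 3. Exclusion-Free Message Structures

Call $\mathcal Y$ *exclusion-free* if no marginal gives rise to an excluded message. Since RCAR strategies can be averaged, this means that every marginal has an RCAR strategy using all messages.

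**Theorem 2** *For any message structure $\mathcal Y$, the following are equivalent:*

1. *$\mathcal Y$ is exclusion-free;*
2. *for every marginal, all messages have slack zero;*
3. *$\operatorname{conv}\mathcal Y=\operatorname{aff}\mathcal Y\cap\mathbf R^{\mathcal X}_{\ge0}$.*

*If these conditions fail, then some message is excluded for all marginals in a nonempty open set.*

Condition 3 has an established geometric meaning. A *slack matrix* of a polytope records the slack of each of its generating points in each inequality of a system describing it. For $|\mathcal Y|\ge2$, condition 3 holds exactly when the incidence matrix of $\mathcal Y$ is a slack matrix of a polytope (Gouveia et al., 2013, Corollary 8). Polytopes with a 0/1 slack matrix are called *2-level*. They include order polytopes and stable set polytopes of perfect graphs (Aprile et al., 2018). So the exclusion-free structures are those obtained from a 2-level polytope by taking vertices as messages and inequalities as outcomes.

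**Example 2** *The following structures satisfy condition 3.*

- *Structures in which every message has a private outcome, meaning one that belongs to no other message. The coefficients of an affine combination can be read off from the private coordinates.*
- *The perfect matchings of a bipartite graph, with their edges as outcomes. This follows from Birkhoff's theorem.*
- *The paths from a source to a sink in an acyclic digraph, with their arcs as outcomes. This follows from flow decomposition.*

*In Example 1, the affine combination $\{1,2\}-\{2,3\}+\{3,4,5\}=\{1,4,5\}$ is a 0/1 vector but not a message, so condition 3 fails. The earlier theorem does not apply to this structure, as its messages differ in size.*

To compare the two theorems, we recall the definitions of Van Ommen (2017). Suppose the equations $q(y)=1$, $y\in\mathcal Y$, have a positive solution. The *induced colouring* gives two outcomes the same colour if they have equal values in all such solutions. It is *homogeneous* if each colour class $S$ meets all messages in the same number $k_S$ of outcomes. A *partition matroid* consists of all sets that take one outcome from each class of a partition.

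**Corollary 3** *(a) A structure with a homogeneous induced colouring is exclusion-free if and only if it is a partition matroid.*

*(b) An exclusion-free structure has at most $3^{n/3}$ messages. Partition matroids with classes of size three attain this bound.*

Part (a) is Van Ommen's result, which we recover as a special case.

## 4. A Procedure for Finding the Excluded Messages

From here on, $p$ is rational, the messages are listed explicitly, and $L$ is the encoding length of the game. We count *arithmetic steps*. These are the steps of a Turing machine with extra registers for rational numbers, on which $+,-,\times,\div$ and comparison have unit cost.

The input to PosSLP is a straight-line program that starts from $1$ and uses $+,-,\times$. The question is whether its output is positive. Polynomially many arithmetic steps can be simulated in polynomial time with a PosSLP oracle, by storing numerators and denominators as programs (Allender et al., 2009).

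**Theorem 4** *For every game with a rational marginal, the excluded messages can be found in $\operatorname{poly}(L)$ arithmetic steps. The same holds for the support of one RCAR strategy. That strategy and $q^*$ can be approximated to within $2^{-2^k}$ in $\operatorname{poly}(L,k)$ arithmetic steps. The sign at $q^*$ of an integer affine function of encoding length $k$ can be found in $\operatorname{poly}(L,k)$ arithmetic steps.*

The procedure has parameters $K=2^{\operatorname{poly}(L)}$, $\eta=K^{-12}$ and $\gamma=2^{-2^{\operatorname{poly}(L)}}$, fixed in the appendix. Write $H(a)=\operatorname{diag}(p_x/a_x^2)$.

1. Compute a rational $a^0$ of polynomial length with $\|a^0-a^*\|\le\eta$. Put $S=\{y:1-g(a^0)(y)\le K^2\eta\}$. Let $H_0=H(a^0)$, and let $\Pi$ be projection onto $M$ in the norm $(v^\top H_0v)^{1/2}$.
2. Apply Newton's method to $\varphi$ on $\operatorname{aff}S$, obtaining a point $b$ within $\gamma$ of the maximizer.
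3. Put $\hat a=\Pi(b+H_0^{-1}g(b))$, and estimate the slacks by $\hat s_y=1-g(\hat a)(y)$.
4. If $\max_{y\in S}\hat s_y>\gamma/2$, delete a maximizer from $S$ and return to step 2. Otherwise stop.

Positive slacks may be doubly exponentially small, so step 1 cannot detect them all. Step 2 reduces the error to a multiple of the largest slack remaining in $S$. Step 3 reduces it to a small fraction of that slack, which makes the deletion safe. At the end, $S$ consists of the messages with slack zero. Some of these may still be excluded, and a final rounding step identifies them.

Settling one constraint per round follows Tardos (1986) and Végh (2016). Combining Newton's method with a separation bound follows Tiwari (1992) and Etessami et al. (2012). The rounding is that of Frank and Tardos (1987).

## 5. Hard Games

Two messages differ by an *exchange* if each has exactly one outcome that the other lacks. A structure is *exchange-connected* if any two messages are linked by a sequence of exchanges. Such a structure has a homogeneous induced colouring (Van Ommen, 2017, Section 3).

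**Theorem 5** *PosSLP reduces in polynomial time to each of the following problems.*

*(a) Decide whether a given message is used by some RCAR strategy, in an exchange-connected game with uniform marginal and all messages of size three.*

*(b) Decide whether $q^*_x>q^*_{x'}$ for given outcomes $x,x'$, in a game with rational marginal whose structure is exclusion-free and has all messages of size four.*

In the games built for (a), the given message is used by all RCAR strategies or by none. So finding the support of even one RCAR strategy is hard, whereas messages of size two admit the efficient graph algorithm. Part (b) shows that the polynomial equations are hard even when no search is needed. Combining Theorems 4 and 5 gives the following.

**Corollary 6** *For games with rational marginals, finding the excluded messages and comparing entries of the RCAR vector are each polynomial-time Turing equivalent to PosSLP.*

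Both reductions store numbers in tiny differences between probabilities. Linear interactions between these differences cancel, and the quadratic terms carry out the computation. Computing with the quadratic term of a function at very small arguments is a known device (Miltzow and Schmiermann, 2021), and Tarasov and Vyalyi (2008) encoded circuits in semidefinite programs. In (a), the only data available for the encoding is a list of triples.

The vector $q^*$ also maximizes $\sum_xp_x\log q_x$ subject to $q(y)\le1$, which is the convex program of a Fisher market with Leontief utilities. Its solution was known to be irrational in general (Codenotti and Varadarajan, 2004). The hardness results of Garg et al. (2017) for Leontief utilities concern exchange markets, and do not cover this program.

## 6. Conclusion

Without the colouring assumption, the role of partition matroids is taken over by 2-level polytopes. Their guarantee that every message is used extends to this whole class. An exact polynomial-time algorithm does not extend to it, unless PosSLP is in P. Conversely, if PosSLP is in P, then the excluded messages of every game with a rational marginal can be found in polynomial time. We have not treated losses whose optimal strategies fall outside the RCAR condition.

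## Appendix A. Proofs

**Proof [Lemma 1]** The barycentre of the messages is positive and $\varphi$ is strictly concave, so there is a unique maximizer $a^*>0$. Since $g(a)\cdot a=1$, a positive $a\in M$ is the maximizer if and only if $g(a)(y)\le1$ for all $y$.

Let $(q,r)$ satisfy (1), and put $a=\sum_yr_yy$. Then $\sum_yr_y=\sum_yr_yq(y)=q\cdot a=1$. So $a\in M$ and $q=g(a)$, which gives $a=a^*$. Conversely, let $a^*=\sum_yr_yy$ be a convex combination. Then $\sum_yr_y(1-q^*(y))=0$ and all terms are nonnegative, so (1) holds. Also, $q^*_x\le1$ gives $a^*_x\ge p_x$.

Being 0/1 vectors, the messages are the vertices of $M$. The vertices that occur in convex combinations for a point are those of the smallest face containing it. ■

**Proof [Theorem 2]** ($3\Rightarrow1$) As $a^*>0$, a neighbourhood of $a^*$ in $\operatorname{aff}\mathcal Y$ consists of nonnegative vectors, and so lies in $M$. The smallest face containing $a^*$ is therefore $M$.

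($1\Rightarrow2$) This follows from the last equation in (1).

($2\Rightarrow3$) Let $q>0$ be the RCAR vector of any marginal. Suppose some nonnegative $b\in\operatorname{aff}\mathcal Y$ lies outside $M$. After moving $b$ slightly towards the barycentre, we may assume $b>0$. By condition 2 we have $q\cdot b=1$, so $p'_x=q_xb_x$ defines a marginal. Let $a'$ and $q'$ be its vectors from Lemma 1. By condition 2, both $q$ and $q'$ have inner product $1$ with every point of $\operatorname{aff}\mathcal Y$. Hence

$$0=(q'-q)\cdot(b-a')=\sum_xp'_x\frac{(b_x-a'_x)^2}{a'_xb_x}.$$

This gives $b=a'\in M$, a contradiction.

If condition 2 fails, some message has positive slack for some marginal. The maximizer $a^*$ is continuous in $p$, by compactness and uniqueness. So the slack stays positive for nearby marginals. ■

**Proof [Corollary 3]** (a) A small multiple of any vector orthogonal to all messages can be added to a positive solution of the equations $q(y)=1$. Every such vector is therefore constant on colour classes. It follows that the difference of the unit vectors of two outcomes of equal colour lies in the span of $\mathcal Y$. This difference has coordinate sum zero, and all messages have equal size, so it is parallel to $\operatorname{aff}\mathcal Y$. Thus

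$$\operatorname{aff}\mathcal Y=\{a:a(S)=k_S\text{ for every colour class }S\}.$$

The nonnegative part of this set is a product of simplices, whose vertices put weight $k_S$ on one outcome of each class $S$. It equals $M$ exactly when every $k_S$ is $1$ and all these vertices are messages. In that case $\mathcal Y$ is a partition matroid. Conversely, the polytope of a partition matroid is such a product, so it satisfies condition 3.

(b) Join two outcomes if they share a message. Each message $y$ is a clique of this graph. Suppose some $x\notin y$ is adjacent to all of $y$, and let $b$ be the barycentre of the messages containing $x$. Then $b_x=1$, and $b$ is positive on $y$. For small $\epsilon>0$, the point $b+\epsilon(b-y)$ of $\operatorname{aff}\mathcal Y$ is nonnegative and has a coordinate $1+\epsilon$, contradicting condition 3. So all messages are maximal cliques, and there are at most $3^{n/3}$ of those (Moon and Moser, 1965). ■

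For Theorem 4 we need the rounding method of Frank and Tardos (1987). We include its proof to show that sign queries suffice.

**Lemma 7** *Suppose an oracle returns the sign of $c\cdot v$ for integer vectors $c$, where $v\in\mathbf R^d$. Given an integer $C\ge2$, one can find in time $\operatorname{poly}(d,\log C)$ an integer vector $\bar v$ such that $c\cdot\bar v$ and $c\cdot v$ have the same sign for all integer $c$ with $\|c\|_1<C$.*

**Proof** Put $Q=2^{d^2}(2C)^d$ and $v^1=v$. While $v^i\ne0$, let $\nu_i=\|v^i\|_\infty$ and $u=v^i/\nu_i$, and approximate $u$ coordinatewise to within $1/(2CQ)$ by bisection. Apply simultaneous Diophantine approximation with error $1/(2C)$ to the result (Lenstra et al., 1982). This gives an integer $t\in[1,Q]$ and an integer vector $z^i$ with $\|tu-z^i\|_\infty\le1/C$. Put $v^{i+1}=tv^i-\nu_iz^i$.

The vector $v^{i+1}$ vanishes wherever $u$ is $0$ or $\pm1$, so there are at most $d$ rounds. As $\|z^i\|_\infty\le Q$, the coordinates of every $v^i$ are known integer linear forms in $v$ of polynomial length. The oracle can therefore make all the comparisons.

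If $\|c\|_1<C$, then $t\,c\cdot v^i=\nu_i\,c\cdot z^i+c\cdot v^{i+1}$ with $|c\cdot v^{i+1}|<\nu_i$. So $c\cdot v$ has the sign of the first nonzero $c\cdot z^i$, and is zero if there is none. The same is true of $\bar v=\sum_i(2CQ)^{d-i}z^i$. ■

Applying the lemma to $(v,1)$ and dividing by the last coordinate gives a rational point with the same signs as $v$ under all rational affine functions up to a chosen polynomial length. We call this point a *rounding* of $v$.

**Proof [Theorem 4]** *Constants.* Let $U$ be the closed Euclidean ball of radius $2^{-L-1}$ about $a^*$. On $U$, all coordinates lie in $[2^{-L-1},2]$. We can therefore fix $K=2^{\operatorname{poly}(L)}\ge\max(120,n,2^{L+1})$ such that on $U$,

$$K^{-1}I\preceq H(a)\preceq KI,\qquad\|H(a)-H(a')\|\le K\|a-a'\|.$$

In particular, $|g(a)(y)-q^*(y)|\le K^2\|a-a^*\|$. By Cramer's rule, we may also require the following for every $S\subseteq\mathcal Y$. Each vector $d$ parallel to $\operatorname{aff}S$ can be written as

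$$d=\sum_{y\in S}t_yy,\qquad\sum_yt_y=0,\qquad\sum_y|t_y|\le K\|d\|. \tag{2}$$

A solvable system of integer quadratic equations and weak inequalities, of encoding length $s$, has a real solution of norm at most $2^{2^{\operatorname{poly}(s)}}$ (Grigoriev and Vorobjov, 1988; Basu and Roy, 2010). Let $f$ be an integer affine function of length $k$. Apply this bound to (1) together with $a=\sum_yr_yy$ and $t\,f(a,q)=1$. Since $a^*$ and $q^*$ are unique, we get

$$f(a^*,q^*)=0\quad\text{or}\quad|f(a^*,q^*)|\ge2^{-2^{\operatorname{poly}(L,k)}}. \tag{3}$$

By repeated squaring we compute $\gamma\le\eta$ such that every positive slack is at least $\gamma$.

*Step 1.* The vector $q^*$ maximizes $\sum_xp_x\log q_x$ on $\{q\ge p/2:\ q(y)\le1\text{ for all }y\}$, because the gradient there is $a^*$ and $a^*\cdot(q-q^*)\le0$. This polytope contains the box $[p/2,p]$. On the polytope, the objective has partial derivatives at most $2$ and is $2^{-L}$-strongly concave. The ellipsoid method thus gives polynomially many digits of $q^*$ in polynomial time (Grötschel et al., 1988), and so provides $a^0$.

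Write $s_y=1-q^*(y)$ and $\delta=\max_{y\in S}s_y$. Initially, $S$ contains all messages of slack zero, and $\delta\le2K^2\eta$. We show that each round preserves these properties. Note that they imply $a^*\in\operatorname{aff}S$.

*Step 2.* By (2), $|q^*\cdot d|\le K\delta\|d\|$ for $d$ parallel to $\operatorname{aff}S$. So if also $a^*+d\in U$, then

$$\varphi(a^*+d)-\varphi(a^*)\le K\delta\|d\|-\|d\|^2/(2K).$$

The maximizer $b^S$ of $\varphi$ on $U\cap\operatorname{aff}S$ therefore satisfies $\|b^S-a^*\|\le2K^2\delta\le4K^4\eta$. It is interior to $U$, so $g(b^S)$ is orthogonal to $\operatorname{aff}S$.

Start Newton's method at the Euclidean projection of $a^0$ onto $\operatorname{aff}S$, which is within $5K^4\eta$ of $b^S$. A step from $b$ solves a linear system for the $d$ parallel to $\operatorname{aff}S$ that makes $g(b)-H(b)d$ orthogonal to $\operatorname{aff}S$. The errors $e=b-b^S$ and $e'=e+d$ satisfy

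$$K^{-1}\|e'\|^2\le e'^\top H(b)e'=e'^\top\big(H(b)e+g(b)-g(b^S)\big)\le K\|e'\|\,\|e\|^2 .$$

So $K^2\|e'\|\le(K^2\|e\|)^2$. Since $5K^6\eta\le1/2$, the iterates stay in $U$, and the error after $j$ steps is at most $2^{-2^j}$. After polynomially many steps,

$$\|b-a^*\|\le2K^2\delta+\gamma,\qquad\|b-a^0\|\le6K^4\eta .$$

*Steps 3 and 4.* The inequalities $q^*\cdot(y-a^*)\le0$ say that $\Pi(a^*+H_0^{-1}q^*)=a^*$. The map $\Pi$ is nonexpansive in its own norm, and hence $K$-Lipschitz in the Euclidean norm. On the segment from $a^*$ to $b$ we have $\|H-H_0\|\le6K^5\eta$. Thus

$$\|\hat a-a^*\|\le K^2\,\|H_0(b-a^*)+g(b)-g(a^*)\|\le6K^7\eta\,\|b-a^*\|,$$

and so

$$|\hat s_y-s_y|\le12K^{11}\eta\,(\delta+\gamma)\le(\delta+\gamma)/10 .$$

If $\delta=0$, all estimates on $S$ are at most $\gamma/10$, and the procedure stops. If $\delta>0$, then $\delta\ge\gamma$ and all errors are at most $\delta/5$. The largest estimate is then at least $4\delta/5>\gamma/2$, and the deleted message has slack at least $3\delta/5>0$. So the procedure stops with $\delta=0$ after at most $|\mathcal Y|$ deletions.

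*Computing $\Pi(v)$.* The point $v$ may have exponential length, so we round it; compare Granot and Skorin-Kapov (1990). For an affinely independent $B\subseteq\mathcal Y$, fix $y_B\in B$, and let $\pi_B$ be the $H_0$-orthogonal projection onto $\operatorname{aff}B$. A sufficient condition for $\Pi(v)=\pi_B(v)$ is that $\pi_B(v)$ has nonnegative barycentric coordinates and

$$(v-\pi_B(v))^\top H_0\,(y-y_B)\le0\quad\text{for all }y\in\mathcal Y .$$

These are affine inequalities in $v$ of length $\operatorname{poly}(L)$, uniformly in $B$. Take a rounding $\bar v$ of $v$, and compute $\Pi(\bar v)$ exactly by polynomial-time convex quadratic programming (Kozlov et al., 1979). By linear programming, find $B$ with $\Pi(\bar v)$ in the relative interior of $\operatorname{conv}B$. The inequalities for this $B$ hold at $\bar v$, and hence at $v$. So $\Pi(v)=\pi_B(v)$.

*Output.* When $\delta=0$ we have $b^S=a^*$. Further Newton steps then approximate $a^*$ and $q^*$ to the stated precision. By (3), they also determine the sign of any integer affine function of $(a^*,q^*)$. So Lemma 7 gives a rounding $\bar a$ of $a^*$.

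The affine hulls and facets of $M$, and of all simplices spanned by messages, have equations of length $\operatorname{poly}(L)$. Hence $\bar a$ and $a^*$ have the same smallest face in $M$. We find its vertices by maximizing each $r_y$ over the convex combinations that give $\bar a$. By Lemma 1, the other messages are the excluded ones. Finally, find an affinely independent $B$ with $\bar a$, and hence $a^*$, in the relative interior of $\operatorname{conv}B$. The barycentric coordinates of $a^*$ give an RCAR strategy with support $B$. They are affine functions of $a^*$ of polynomial length, so they can be approximated too. ■

Both parts of Theorem 5 use a normal form for programs that tolerates small errors. Let $N$ be the output of the given program. Replacing $N$ by $2N-1$, we may assume $N\ne0$. Put $\mu_\ell=100^{-2^\ell}$.

**Lemma 8** *In polynomial time one can construct layers of nodes $V_0=\{0\},V_1,\dots,V_D=\{o\}$, an index $1\le T<D$, and coefficients $c_{ij}\in\frac14\mathbf Z$ for $i\in V_\ell$, $j\in V_{\ell-1}$, with $\sum_j|c_{ij}|\le2$, such that the following holds. Suppose that $0<z_0\le1/100$ and*

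$$z_i=\kappa_\ell\sum_j\theta_{ij}c_{ij}z_j^2\quad(i\in V_\ell,\ \ell\ge1),\qquad0<\kappa_\ell\le\tfrac14,\quad\tfrac12\le\theta_{ij}\le2. \tag{4}$$

*Then $|z_i|\le\mu_\ell$ on $V_\ell$. If also $|\theta_{ij}-1|\le6\mu_T$ for all $i$ in layers after $T$, then $z_o$ has the sign of $N$.*

**Proof** Let the program compute $u_0=1,u_1,\dots,u_s=N$. Put $d=s+2$, $T=2d$ and $D=T+d$. We give the nodes values $v_i$ satisfying $v_i=\sum_jc_{ij}v_j^2$.

Layers $0,\dots,T$ are single nodes of value $1$, linked by coefficients $1$. For $0\le t\le s$, layer $T+1+t$ has a node for each expression $u_a\pm u_b$ with $a,b\le t$. For $t=0$ the values are $2\cdot1^2$ and $0$. For $t\ge1$, each of $u_0,\dots,u_t$ is a sum of at most two terms $\pm u_au_b$ with $a,b<t$, because $u_0=1$. Each node value is then a sum of at most four such terms, and the identity $4u_au_b=(u_a+u_b)^2-(u_a-u_b)^2$ supplies the coefficients. The node $o$ has value $u_su_0=N$.

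The bound $|z_i|\le\mu_\ell$ follows from (4) by induction. Let $\lambda_T>0$ be the value of $z$ in layer $T$. For $\ell>T$ put $\lambda_\ell=\kappa_\ell\lambda_{\ell-1}^2$, and for $\ell\ge T$ put $\tilde v_i=z_i/\lambda_\ell$ on $V_\ell$. After layer $T$ we then have $\tilde v_i=\sum_j\theta_{ij}c_{ij}\tilde v_j^2$. By induction, $4|v_i|$ and $4|\tilde v_i|$ are at most $4^{2^t}$ in layer $T+t$. So all these values are bounded by $B=4^{2^d}$.

Let $e_t$ be the largest $|\tilde v_i-v_i|$ in layer $T+t$. Then $e_0=0$ and $e_{t+1}\le4Be_t+12\mu_TB^2$, so $e_d\le\mu_T(4B)^{d+2}$. Now

$$\log_2(4B)^{d+2}=(d+2)(2+2^{d+1})\le4\cdot2^T,$$

which gives $e_d<1$. As $N$ is a nonzero integer, $\tilde v_o$ and $z_o$ have its sign. ■

Below, $V$ is the set of all nodes. We specify marginals by positive weights. Using these weights for $p$ in (1) only rescales $r$.

**Proof [Theorem 5(a)]** *Weights.* Call $ij$ an *arc* if $c_{ij}\ne0$. Give it the integer weight $w_{ij}=4|c_{ij}|$ and the sign $\sigma_{ij}$ of $c_{ij}$. Put $\omega=\sum w_{ij}\ge4$ and $R=50\omega$. For $\sigma=\pm1$ define

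$$A_i=4R-\sum_kw_{ki},\qquad\alpha_i^\sigma=A_i-2\sum_{j:\,\sigma_{ij}=\sigma}w_{ij},$$

except that $\alpha_0^+=A_0+8$. All $\alpha_i^\sigma$ lie in $[198\omega,\,4R+8]$. Consider

$$F(z)=\sum_{i,\sigma}\alpha_i^\sigma\log(1+\sigma z_i)+\sum_{ij}\sum_{\tau=\pm1}w_{ij}\log(1+\sigma_{ij}z_i+\tau z_j).$$

*A stationary point of $F$.* Put $\Delta_{ij}=(1+\sigma_{ij}z_i)^2-z_j^2$ and $J_i=A_i/(1-z_i^2)+\sum_kw_{ki}/\Delta_{ki}$. For $i\ne0$, differentiation gives

$$\frac{\partial F}{\partial z_i}=-2J_iz_i+\sum_j\frac{8c_{ij}z_j^2}{(1+\sigma_{ij}z_i)\Delta_{ij}} .$$

For $i=0$, the sum is replaced by $8/(1+z_0)$. So $\nabla F=0$ is equivalent to

$$z_0=\frac{\theta_0}{R},\qquad z_i=\frac1R\sum_j\theta_{ij}c_{ij}z_j^2, \tag{5}$$

where

$$\theta_0=\frac{4R/J_0}{1+z_0},\qquad\theta_{ij}=\frac{4R/J_i}{(1+\sigma_{ij}z_i)\Delta_{ij}} .$$

For pairs that are not arcs, take $\theta_{ij}=1$.

Suppose $|z|\le m\le1/100$ on the layer of $i$ and its neighbouring layers. Then $4R/J_i$ is a weighted harmonic mean of numbers in $[1-2m,(1+m)^2]$, and $\Delta_{ij}$ lies in the same interval. Hence

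$$1-6m\le\frac{1-2m}{(1+m)^3}\le\theta_{ij}\le\frac{(1+m)^2}{(1-m)(1-2m)}\le1+6m,$$

and likewise for $\theta_0$. Since $R\ge200$, the right-hand sides of (5) map the cube $[-1/100,1/100]^V$ continuously into itself. Brouwer's theorem gives a solution $z$ in the cube. By the first part of Lemma 8, we may take $m=\mu_T$ for all $i$ after layer $T$. So $z_o$ has the sign of $N$.

*The game.* We use the following outcomes. The last column is a candidate for the RCAR vector; the reduction does not compute it.

| outcome | weight | $q$ |
|---|---|---|
| $i^\sigma$, for $i\in V$ and $\sigma=\pm1$ | $\alpha_i^\sigma$ | $(1+\sigma z_i)/3$ |
| $e_{ij}^\tau$, for each arc and $\tau=\pm1$ | $w_{ij}$ | $(1+\sigma_{ij}z_i+\tau z_j)/3$ |
| $h_1,h_2,h_3,h_4$ | $\Omega=5R\lvert V\rvert$ | $1/3$ |

The messages are the *arc messages* $\{i^{-\sigma_{ij}},j^{-\tau},e_{ij}^\tau\}$, the *node messages* $\{i^+,i^-,h_1\}$, and the four triples from $\{h_1,\dots,h_4\}$. All have $q(y)=1$. We exhibit $r$ satisfying (1).

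Give each arc message $r_y=w_{ij}/q_{e_{ij}^\tau}$. These values sum to at most $7\omega$. The equation in (1) for $i^\sigma$ requires the node message of $i$ to receive

$$\frac{3\alpha_i^\sigma}{1+\sigma z_i}-\sum_{\text{arc messages }y\ni i^\sigma}r_y .$$

The values for $\sigma=+1$ and $\sigma=-1$ differ by $3\,\partial F/\partial z_i=0$, and they lie in $[0,13R]$. Their sum $\rho$ over all nodes is thus at most $3\Omega$. Give $\Omega-\rho/3$ to each of the three triples from $\{h_1,\dots,h_4\}$ that contain $h_1$, and $\Omega+2\rho/3$ to the fourth. The messages containing any $h_t$ then have total $3\Omega$, as (1) requires.

*Making it exchange-connected.* Add outcomes $f_1,f_2,f_3$ with weights $1,1,8$ and $q$-values $0.1,0.1,0.8$. Add the message $\{f_1,f_2,f_3\}$ with $r=10$. For all distinct old outcomes $x,x'$, add $\{x,x',f_1\}$ and $\{x,f_1,f_2\}$ with $r=0$. Old outcomes have $q_x\le0.34$, so (1) still holds. Every triple of old outcomes is now linked to $\{f_1,f_2,f_3\}$ by three exchanges.

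*Making the marginal uniform.* All weights are polynomially bounded integers. Replace each outcome of weight $w$ by $w$ copies of weight $1$ with the same $q$-value. Replace each message by all triples containing one copy of each of its outcomes, and divide its $r$ equally among them. This preserves (1) and exchange-connectedness. Call the resulting game $G$. Its RCAR vector is $q$.

*The test message.* Add to $G$ a message $y^\circ$ made of one copy each of $o^+$, $h_1$ and $h_2$. The game remains exchange-connected, and $q(y^\circ)=1+z_o/3$.

If $N<0$, then $q$ is still the RCAR vector, and $y^\circ$ has positive slack, so it is excluded. If $N>0$, an RCAR strategy with $P(y^\circ)=0$ would be an RCAR strategy of $G$. Its vector would be $q$, which violates $q(y^\circ)\le1$. So every RCAR strategy uses $y^\circ$. ■

**Proof [Theorem 5(b)]** *The game.* Put $h=|V|$ and $W=1000h$. Each node $i$ has two *left* outcomes $i^\pm$ and two *right* outcomes $\bar\imath^\pm$. These have weight $1$, except that $0^+$ and $\bar0^+$ have weight $2$.

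For every outcome $u$ of layer $\ell\ge1$, every left outcome $v$ of layer $\ell-1$ and every right outcome $v'$ of layer $\ell-1$, create a message $\{u,v,v',e\}$ with a new private outcome $e$. If $u\in\{i^\sigma,\bar\imath^\sigma\}$, $v=j^\tau$ and $v'=\bar\jmath^{\,\tau'}$ for the same node $j$, give $e$ the weight $w_e=W-\sigma\tau\tau'c_{ij}$. Otherwise put $w_e=W$. By Example 2, this structure is exclusion-free.

Let $q$ be its RCAR vector. By uniqueness, $q$ is symmetric under swapping left and right. Put $z_i=q_{i^+}-q_{i^-}$. We check the hypotheses of Lemma 8.

*First bounds.* By (1), $r_y=w_e/(1-q_u-q_v-q_{v'})\ge W-2$. Every non-private outcome therefore has $q$-value at most $2/(W-2)\le1/(400h)$, and so $r_y\le(W+2)/0.99$. The numbers $2/q_{0^+}$ and $1/q_{0^-}$ are sums of equally many terms $r_y$. Hence $0<z_0\le1/400$.

*The equations of one layer.* Fix $\ell\ge1$. All left outcomes of layer $\ell$ occur in messages with the same pairs $\{v,v'\}$ of other non-private outcomes. Summing over these pairs, define

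$$\Phi(t)=\sum_{\{v,v'\}}\frac{W}{1-t-q_v-q_{v'}}-\frac1t,\qquad0<t\le\frac1{400h}.$$

Then $\Phi'\ge(400h)^2$. Let $\psi(\xi)=2/(1-\xi)^3$, the second derivative of $1/(1-\xi)$. In the equation (1) for $i^\sigma$, the terms involving $c$ are mixed second differences of $1/(1-\xi)$. The mean value theorem turns that equation into

$$\Phi(q_{i^\sigma})=\sigma\Big(\sum_jc_{ij}z_j^2\,\psi(\xi_{ij}^\sigma)+2z_i\sum_kc_{ki}z_k\,\psi(\zeta_{ki}^\sigma)\Big). \tag{6}$$

All arguments of $\psi$ lie in $[0,3/400]$, where $2\le\psi\le2.05$. Let $I_\ell$ be the smallest interval containing the $q$-values of the non-private outcomes of layer $\ell$. Then $\xi_{ij}^\sigma\in I_\ell+2I_{\ell-1}$.

Let $m_\ell$ be the largest $|z_i|$ in layers $\ell-1$ and later. The right-hand side of (6) is at most $13hm_\ell^2$ in absolute value. For $t>t'$ we have $\Phi(t)-\Phi(t')\ge1/t'-1/t\ge400h\,(t/t'-1)$. So the ratio $\rho_\ell$ of the larger endpoint of $I_\ell$ to the smaller satisfies

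$$\rho_\ell\le1+m_\ell^2/10. \tag{7}$$

Each term of $\Phi'$ varies by a factor of at most $\rho_\ell^2$ on $I_\ell$, and hence so does $\Phi'$.

Subtracting the two equations (6) for node $i$ gives

$$z_i\big(\Phi'(t_i)-E_i\big)=\sum_j\Psi_{ij}c_{ij}z_j^2 .$$

Here $t_i\in I_\ell$ and $\Psi_{ij}=\psi(\xi_{ij}^+)+\psi(\xi_{ij}^-)\in[4,4.1]$. Also $|E_i|\le17h\max_{k\in V_{\ell+1}}|z_k|$, with $E_i=0$ if $\ell=D$. Fix one pair $(i',j')\in V_\ell\times V_{\ell-1}$. Then (4) holds, with its stated ranges, for

$$\kappa_\ell=\frac{\Psi_{i'j'}}{\Phi'(t_{i'})},\qquad\theta_{ij}=\frac{\Psi_{ij}}{\Psi_{i'j'}}\cdot\frac{\Phi'(t_{i'})}{\Phi'(t_i)}\cdot\frac1{1-E_i/\Phi'(t_i)} .$$

*Accuracy after layer $T$.* The first part of Lemma 8 gives $m_\ell^2\le\mu_\ell$ for all $\ell\ge1$. Let $\ell>T$. By (7), both $\rho_\ell$ and $\rho_{\ell-1}$ are at most $1+\mu_T/10$. So $I_\ell+2I_{\ell-1}$ has length at most $\mu_T/1000$. Since $(\log\psi)'\le4$, the first factor of $\theta_{ij}$ is within $\mu_T$ of $1$. So is the second, because $\rho_\ell^2\le1+\mu_T$. So is the third, because $|E_i|/\Phi'(t_i)\le\mu_T/1000$.

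Thus $|\theta_{ij}-1|\le6\mu_T$. By Lemma 8, $q_{o^+}>q_{o^-}$ if and only if $N>0$. ■
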